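# A Characterisation of the Transnormal Model through Deletion of Predictors

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A functional analysis of variance model for a log density can acquire interactions of higher order when a variable is integrated out. This does not happen in the transnormal, or normal copula, model, and we prove converses of this fact. The main effects are arbitrary continuous functions, the interactions satisfy a smoothness condition for which analyticity suffices, and each interaction carries a free multiplier. If the interactions are two-way and every predictor enters at least four of them, then either the model is transnormal or, for almost all multipliers, deleting some predictor creates an interaction of order three or more. The same dichotomy holds at every order, provided that each predictor enters sufficiently many otherwise disjoint interactions. Under these conditions, two classes built from the same interaction functions have log odds that keep their order under deletion only if a common set of monotone transformations makes both classes normal. Examples show that smoothness cannot be dropped, that exceptional multipliers exist, and that a predictor with only three interactions can be gamma or beta instead of normal.

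*Some key words:* Characterisation of the normal distribution; Functional analysis of variance; Marcinkiewicz theorem; Marginalisation; Normal copula; Semiparametric discriminant analysis.

# 1. INTRODUCTION

Lin & Jeon (2003) based a classification procedure on the assumption that monotone transformations of the individual predictors make both classes multivariate normal. They called such distributions transnormal, and located them inside the functional analysis of variance model for log densities, between the naive Bayes model and the model with general two-way interactions. The assumption is now standard in graphical modelling and high-dimensional classification (Liu et al., 2009; Mai & Zou, 2015). It was offered as one convenient choice among many, at the price of two restrictions: the interactions have a special form, and the classes share their transformations.

We ask what the other choices are. The list of recorded predictors is often accidental, so a bound on the order of the interactions is much easier to defend if it survives the loss of a predictor. The transnormal model has this property. We show that no other model has it, among models with smooth interactions, a free multiplier for each interaction, and enough interactions at each predictor. The product form of the interactions, the monotonicity of their factors, the normal main effects and the absence of higher-order terms all become conclusions. So does the sharing of transformations between classes built from the same interaction functions.

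The setting is described in §2. The characterisations are stated in §3 and applied to discriminant analysis in §4. The examples in §5 show what cannot be improved, and §6 discusses what remains open. Proofs are in the appendices.

# 2. THE MODEL

### 2.1. Notation

The predictor $X_j$ takes values in an open interval $I_j$, in which we fix a reference value $x_j^0$, for $j=1,\dots,d$. A function on a product set has *order at most $r$* if it is a sum of functions of at most $r$ coordinates each. By inclusion and exclusion, this holds if and only if all its mixed differences in $r+1$ distinct coordinates vanish. Functions of order at most one are additive.

To *delete* a set of predictors is to integrate the density over them. The logarithm of the integral, as a function of the remaining coordinates, is the *log margin*.

### 2.2. Specifications

We consider families of densities

$$f_a(x)\propto\exp\Big\{\sum_{j=1}^d\eta_j(x_j)+\sum_{S\in\mathcal S}a_S\,\eta_S(x_S)\Big\},\qquad a\in A, \tag{1}$$

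where $\mathcal S$ is a collection of subsets of $\{1,\dots,d\}$, each with at least two elements.

**Definition 1.** The family (1) is a *specification* if the following hold.

(i) All the functions are continuous. Each interaction $\eta_S$ is not identically zero, and it vanishes whenever one of its arguments equals the reference value.

(ii) The set $A$ of *strengths* is open and convex and contains zero. For $a\in A$, the integral of the right-hand side over any set of coordinates is finite at every value of the others.

Part (i) imposes the corner-point side conditions. By (ii), each interaction can be varied or switched off while everything else is held fixed. A specification is *two-way* if every $S$ is a pair. In that case $j$ and $k$ are *neighbours* when $\{j,k\}\in\mathcal S$, and this defines a graph.

A *section in $x_j$* is a function obtained from some $\eta_S$ with $j\in S$ by fixing its other arguments.

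**Condition 1.** For each $j$, the sections in $x_j$ are twice continuously differentiable, and any linear combination of them that is constant on a subinterval is constant on $I_j$.

This holds if the interactions are real analytic in each argument. It places no restriction on their rank, shape or monotonicity, and none on the main effects.

**Definition 2.** A specification is *transnormal* if it is two-way and there are twice continuously differentiable maps $g_j$ of $I_j$ onto $\mathbb R$, with $g_j'>0$, such that

$$\eta_j=-\tfrac12g_j^2+\log g_j'+\text{constant}, \tag{2}$$

$$\eta_{jk}(x_j,x_k)=c_{jk}\,G_j(x_j)\,G_k(x_k),\qquad G_j=g_j-g_j(x_j^0). \tag{3}$$

In that case $\{g_1(X_1),\dots,g_d(X_d)\}$ is normal under every $f_a$, so all log margins have order at most two. Conversely, every transnormal density whose transformations are twice continuously differentiable, with nonzero derivatives, belongs to such a specification.

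We call a specification *$r$-stable* under a given deletion if the log margin has order at most $r$ for every $a\in A$. At a fixed point, the integral in Definition 1 is a Laplace transform in $a$. Each mixed difference of the log margin is therefore real analytic on $A$. Hence, **if stability fails, the log margin has order greater than $r$ for almost every $a\in A$.** In all that follows it is enough to assume stability on a set of strengths of positive Lebesgue measure.

### 2.3. Relationship with earlier work

Log density models with general low-order interactions are studied by Stone et al. (1997), Jeon & Lin (2006) and Janofsky (2015). Particular families are known not to be closed under marginalisation; see Cox & Wermuth (1994) for the binary quadratic exponential model. Collapsibility theory (Asmussen & Edwards, 1983) identifies the margins of a hierarchical log-linear model that retain its structure. It does not seek the interaction functions for which the order is preserved. Characterisations in a similar spirit exist within elliptical families (Kano, 1994) and multivariate Pareto families (Lalancette, 2023).

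One special case of our problem is classical. If the interactions of $X_j$ are assumed to share a single factor in $x_j$, as in the auto-models of Besag (1974), then stability makes a cumulant generating function polynomial. The theorem of Marcinkiewicz (1939) then gives normality. Our task is to derive such a factorisation for unrelated interaction functions, and we know of no earlier result that does so.

We reduce the task to a question about random vectors whose cumulant generating function has low order. These belong to classes introduced by Kagan (1988), which contain many non-normal laws. The additional fact available here is that the vector lies on a smooth curve. We exploit it by comparing the tangent spaces of two sums of curves, in the manner of Lie's theory of double translation manifolds (Little, 1983).

# 3. THE CHARACTERISATION

### 3.1. Two-way interactions

We begin with the deletion of one predictor.

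**Theorem 1.** *Consider a two-way specification satisfying Condition 1, in which $X_j$ has at least four neighbours. It is $2$-stable under deletion of $X_j$ if and only if there is a map $g_j$ as in Definition 2 such that (2) holds and*

$$\eta_{jk}(x_j,x_k)=G_j(x_j)\,h_k(x_k)$$

*for every neighbour $k$ and some functions $h_k$.*

Thus $g_j(X_j)$ is conditionally normal given the other predictors, with additive mean and constant variance.

**Theorem 2.** *A two-way specification satisfying Condition 1 is transnormal in each of the following situations:*

(a) *every predictor has at least four neighbours, and the specification is $2$-stable under deletion of each single predictor;*

(b) *the graph is connected, some predictor has at least four neighbours, and the specification is $2$-stable under every deletion.*

In (b), one well-connected predictor forces the transnormal form on all the others, however sparse the rest of the graph may be.

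### 3.2. Interactions of any order

One might hope to gain freedom by admitting three-way terms, or terms of some larger fixed order. When the predictors interact widely enough, nothing is gained.

**Theorem 3.** *Let $r\ge2$, and consider a specification satisfying Condition 1 in which $|S|\le r$ for all $S\in\mathcal S$. Suppose that each predictor belongs to at least $r2^{r+2}$ sets of $\mathcal S$, no two of which have any other predictor in common. If the specification is $r$-stable under deletion of each single predictor, then it is transnormal. In particular, it has no interaction of order greater than two.*

### 3.3. Individual densities

The preceding results allow a null set of exceptional strengths, and Example 2 shows that this set can be nonempty. For two important types of interaction, a single density is enough. The first is the product type with separate scores for each pair, as in the association models of Goodman (1979). The second has the same interaction for all neighbouring pairs, as in homogeneous lattice models and exchangeable models.

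Call a kernel $e^{\eta(t,x)}$ *complete* if $q=0$ almost everywhere whenever $\int q(t)e^{\eta(t,x)}dt$ converges absolutely and vanishes for every $x$.

**Theorem 4.** *Let $f$ be a density with $\log f=\sum_j\eta_j+\sum_{\{j,k\}\in\mathcal S}\eta_{jk}$, all terms being continuous and every predictor having at least four neighbours. Suppose that deleting any single predictor gives a finite continuous log margin of order at most two. Then $f$ is transnormal in each of the following situations:*

(a) *$\eta_{jk}(x_j,x_k)=u_{jk}(x_j)u_{kj}(x_k)$, where for each $j$ the scores $u_{jk}$ are nonconstant and have the properties required of sections in Condition 1;*

(b) *the intervals $I_j$ coincide, and all the $\eta_{jk}$ equal one symmetric, continuously differentiable function $\eta$ for which $e^\eta$ is complete.*

# 4. DISCRIMINANT ANALYSIS

### 4.1. A common set of transformations

The Bayes rule depends on the class densities $f_+$ and $f_-$ through the log odds, which equal $\log f_+-\log f_-$ up to a constant. When a predictor is missing, the densities are replaced by their margins. The next result makes an assumption about the order of the resulting log odds only.

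**Theorem 5.** *Let $f_+$ and $f_-$ belong to specifications with the same interaction functions, satisfying Condition 1. Their main effects may differ, and their strengths $a_+$ and $a_-$ vary independently. Suppose either that $r=2$, the interactions are two-way and every predictor has at least four neighbours, or that $\mathcal S$ is as in Theorem 3.*

*If the log odds based on any $d-1$ predictors have order at most $r$, for a set of pairs $(a_+,a_-)$ of positive measure, then one set of increasing transformations $g_1,\dots,g_d$ makes both classes normal for all strengths.*

The conclusion is the general model of Lin & Jeon (2003), their Case 3, in which quadratic discriminant analysis applies on the transformed scale.

### 4.2. Additive log odds

If the classes also share their strengths, the log odds are additive, as in the additive logistic model (Hastie & Tibshirani, 1990). Starting from a two-way specification, put

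$$f_-=f_a,\qquad f_+\propto f_a\exp\Big\{\sum_jb_j\lambda_j(x_j)\Big\}. \tag{4}$$

Here each $\lambda_j$ is nonconstant and vanishes at $x_j^0$. The pair $(a,b)$ ranges over an open convex set containing zero, on which the integrals of both densities are finite as in Definition 1. When $a=0$ this is the naive Bayes model, whose log odds stay additive under deletion.

**Theorem 6.** *In (4), suppose that every predictor has at least three neighbours, and that Condition 1 holds with $\lambda_j$ counted among the sections in $x_j$. The log odds based on any $d-1$ predictors are additive, for a set of pairs $(a,b)$ of positive measure, if and only if the specification is transnormal and each $\lambda_j$ is a multiple of $G_j$.*

The transformed classes are then normal with a common covariance matrix. This is Case 1 of Lin & Jeon (2003), linear discriminant analysis after transformation.

# 5. EXAMPLES

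*Example 1.* **Three neighbours.** Let $X_4$ have the main effect of a gamma density with shape $\alpha$, and reference value 1. Let $X_1,X_2,X_3$ have zero main effects on $(-1,1)$, and reference value 0. Take the interactions

$$x_1\log x_4,\qquad x_2\log x_4,\qquad x_3(x_4-1),$$

with small strengths. Writing $s_k=a_kx_k$, we find that deletion of $X_4$ gives, up to a constant,

$$\log\Gamma(\alpha+s_1+s_2)-(\alpha+s_1+s_2)\log(1-s_3)-s_3,$$

which has order two. Every other log margin also has order at most two, because the graph is a star with three leaves. The specification is not transnormal, so four cannot be replaced by three in Theorem 1 or Theorem 2(b).

A beta density with the factors $\log x_4$, $\log(1-x_4)$ and $\log\{x_4/(1-x_4)\}$ gives a second example. With $r$ factors $\log x_4$ and $r-1$ factors $x_4-1$, the gamma calculation gives a log margin of order $r$. Hence a one-predictor result at order $r$ needs at least $2r$ neighbours.

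*Example 2.* **Exceptional strengths.** On $(0,1)^d$ consider the Riesz product

$$f(x)=\prod_{j<k}\big\{1+\tfrac12\cos(2\pi3^kx_j)\cos(2\pi3^jx_k)\big\}.$$

No nontrivial signed sum of distinct powers of three vanishes. Integrating over $x_j$ therefore just removes the factors involving $x_j$, and every log margin has order at most two. The density is a bounded nonconstant copula density, so it is not transnormal. After moving one-variable terms into the main effects, it is the member with all strengths equal to 1 of a specification satisfying Condition 1. For $d\ge5$, Theorem 1 shows that the property fails at almost all other strengths.

*Example 3.* **Rough interactions.** Let $\gamma:\mathbb R\to\mathbb R^2$ be a Peano curve that carries Lebesgue measure to Lebesgue measure, with $\gamma(0)=0$. Put $\eta_j=-|\gamma(x_j)|^2/2$ and $\eta_{jk}=\gamma(x_j)^{\mathrm T}\gamma(x_k)$. The vectors $\gamma(X_j)$ are jointly normal, so the specification is $2$-stable under every deletion, but (3) fails. Differentiability is what prevents one real predictor from behaving like two.

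# 6. DISCUSSION

Suppose that a two-way model is fitted to a set of predictors and again to all but one of them. Under the hypotheses of Theorem 1, and outside a null set of strengths, both fits can be correctly specified only if the omitted predictor is conditionally normal on some monotone scale. Theorem 5 carries this argument to the Bayes rule. The model at which it arrives is the one whose parameters Lin & Jeon (2003) showed how to estimate at the parametric rate.

The second half of Condition 1 excludes many splines. In the two-way results it is used only in Lemma 2, whose proof shows that it can be replaced by the requirement that every nonzero section have a nowhere vanishing derivative. We do not know whether it can be removed.

The count $r2^{r+2}$ in Theorem 3 is unlikely to be sharp. All our results concern exact stability, and they do not bound the loss in classification accuracy caused by an unstable model. Families whose main effects are tied to the strengths, for example so as to keep the margins fixed, are covered only through Theorem 4.

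# APPENDIX 1

### Third cumulants of functions of one random variable

In this appendix and the next, $T$ has a positive continuous density on an open interval $I$. The functions $u_j$ on $I$ are nonconstant and twice continuously differentiable, and they vanish at a common point. Any linear combination of them that is constant on a subinterval is zero. We assume that

$$K(s)=\log E\exp\Big\{\sum_js_ju_j(T)\Big\}$$

is finite near zero, and identities for $K$ are understood to hold there. Write $\partial_j=\partial/\partial s_j$, $u=(u_1,\dots,u_N)$ and $v=u'$. *Tilting by $w$* means multiplying the density of $T$ by $e^w$ and renormalising. The derivatives of $K$ are joint cumulants under tilts.

We use two facts about continuously differentiable functions of $T$.

(F1) The law of $\{w_1(T),w_2(T)\}$ is carried by a planar null set, so it is not a nondegenerate normal law. If $w_1$ and $w_2$ are nonconstant, each variable has an absolutely continuous component, so they are not independent.

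(F2) If $w'(t_0)=0$, then $\operatorname{pr}\{|w(T)-w(t_0)|\le\delta\}/\delta\to\infty$ as $\delta\downarrow0$. In particular, if $w(T)$ is normal and nondegenerate, then $w'$ has no zero and $w$ maps $I$ onto $\mathbb R$.

Fix $p\le N$. For $\epsilon\in\{0,1\}^p$, define a linear map $P_\epsilon:\mathbb R^N\to\mathbb R^{N+p}$ as follows. Each coordinate $j\le p$ is given two positions, $(j,0)$ and $(j,1)$. The vector $P_\epsilon y$ has $y_j$ in position $(j,\epsilon_j)$ and zero in position $(j,1-\epsilon_j)$. The coordinates $y_{p+1},\dots,y_N$ are copied. Call $\epsilon$ even or odd according to the parity of $\sum\epsilon_j$. There are $q=2^{p-1}$ of each kind.

**Lemma 1.** *Suppose that $\partial_1\cdots\partial_pK=0$. For almost every $t=(t_\epsilon:\epsilon\text{ even})\in I^q$ at which the vectors $P_\epsilon v(t_\epsilon)$ are linearly independent, and for every odd $\epsilon'$, there is $\tau\in I$ such that $P_{\epsilon'}v(\tau)$ is a nonzero vector in their span.*

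*Proof.* The mixed difference of $K$ in its first $p$ arguments vanishes. That is, for small $z$,

$$\sum_{\epsilon\text{ even}}K(P_\epsilon^{\mathrm T}z)=\sum_{\epsilon\text{ odd}}K(P_\epsilon^{\mathrm T}z).$$

Define maps on $I^q$ by

$$\Psi(t)=\sum_{\epsilon\text{ even}}P_\epsilon u(t_\epsilon),\qquad \tilde\Psi(t)=\sum_{\epsilon\text{ odd}}P_\epsilon u(t_\epsilon).$$

When evaluated at $q$ independent copies of $T$, they have the same moment generating function near zero, and hence the same law. Since the density of $T$ is positive, $\Psi(t)\in\tilde\Psi(I^q)$ for almost every $t$.

The columns of the derivative $D\Psi$ are the vectors $P_\epsilon v(t_\epsilon)$. The set where they are independent is covered by countably many open sets $U$ with the following property: $\Psi$ embeds $U$ onto a $q$-dimensional manifold $M$, which is the zero set of a submersion $H$ defined on an open set.

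Fix such a $U$ and put $F=\tilde\Psi^{-1}(M)$. The function $H\circ\tilde\Psi$ vanishes on $F$, so its derivative vanishes at every density point of $F$. At such points the columns of $D\tilde\Psi$ are tangent to $M$.

Let $F_0$ consist of the points of $F$ that are not density points, or at which $D\tilde\Psi$ has rank less than $q$. By the area formula (Federer, 1969, §3.2), $\tilde\Psi(F_0)$ has zero $q$-dimensional Hausdorff measure. Its preimage in $U$ is therefore null. For almost every $t\in U$ we thus have $\Psi(t)=\tilde\Psi(\tilde t)$ with $\tilde t\in F\setminus F_0$. Each column of $D\tilde\Psi(\tilde t)$ is nonzero and tangent to $M$ at $\Psi(t)$, as required. $\square$

**Lemma 2.** *If $N=3$ and $\partial_1\partial_2\partial_3K=0$, then $u_1,u_2,u_3$ are linearly dependent.*

*Proof.* The zeros of each $v_j$ form a closed nowhere dense set, so there is an open interval $J$ on which $v_1v_2v_3\neq0$. After changing signs, we may take all three derivatives to be positive on $J$. Put $\theta=(v_2/v_1,v_3/v_1)$ wherever $v_1\ne0$. This is a continuously differentiable function of one variable, so its range is a planar null set.

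Apply Lemma 1 with $p=3$. For $t\in J^4$, let $\alpha,\beta,\gamma,\delta$ be the values of $v(t_\epsilon)$ for $\epsilon=000,011,101,110$, respectively. Any two even indices share a position that the other two do not occupy. In a vanishing linear combination of the $P_\epsilon v(t_\epsilon)$, any two coefficients must therefore have opposite signs or both be zero. So all coefficients are zero, and the four vectors are independent.

Take $\epsilon'=111$. A combination that vanishes in positions $(1,0),(2,0),(3,0)$ has coefficients proportional to $(-1,\ \alpha_1/\beta_1,\ \alpha_2/\gamma_2,\ \alpha_3/\delta_3)$. Hence, for almost every $t\in J^4$, some $v(\tau)$ is a nonzero multiple of

$$w(t)=\Big(\frac{\alpha_2\gamma_1}{\gamma_2}+\frac{\alpha_3\delta_1}{\delta_3},\ \ \frac{\alpha_1\beta_2}{\beta_1}+\frac{\alpha_3\delta_2}{\delta_3},\ \ \frac{\alpha_1\beta_3}{\beta_1}+\frac{\alpha_2\gamma_3}{\gamma_2}\Big).$$

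The continuously differentiable map $\Omega=(w_2/w_1,w_3/w_1)$ thus takes almost all of $J^4$ into the range of $\theta$. Under a submersion, null sets have null preimages. It follows that $D\Omega$ has rank at most one at every point of $J^4$.

Now put $t_{000}=t_{101}=t_{110}=\xi$ and $t_{011}=\zeta$. Then $\gamma=\delta=\alpha$, and

$$\Omega=\tfrac12\{\theta(\xi)+\theta(\zeta)\}.$$

So $\theta'(\xi)$ and $\theta'(\zeta)$ are linearly dependent for all $\xi,\zeta\in J$, and $\theta(J)$ lies in a line. This is a linear relation among $v_1,v_2,v_3$ on $J$, and it extends to $I$ by assumption. $\square$

The last step of the next proof is the classical determination of the location families that are also exponential families (Ferguson, 1962).

**Lemma 3.** *Suppose that $u_0,u_1,u_2,u_3$ satisfy $\partial_0\partial_j\partial_kK=0$ for $1\le j<k\le3$. Then $u_1,u_2,u_3$ are multiples of one diffeomorphism $y$ of $I$ onto $\mathbb R$. Moreover, either $y(T)$ is normal and $u_0$ is a multiple of $y$, or $Ee^{zy(T)}=\infty$ for some real $z$.*

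*Proof.* By Lemma 2, each triple $u_0,u_j,u_k$ is dependent. The span $V$ of the four functions therefore has dimension at most two.

Suppose that no two of $u_1,u_2,u_3$ are proportional, so that any two form a basis of $V$. Let $\kappa$ be the third joint cumulant under a small tilt from $V$. The linear form $\kappa(u_0,u_1,\cdot)$ vanishes at $u_2$ and $u_3$, and $\kappa(u_0,u_2,\cdot)$ vanishes at $u_1$ and $u_3$. Thus $\kappa(u_0,\cdot,\cdot)=0$ on $V$.

It follows that, for each $w\in V$, the covariance of $u_0(T)$ and $w(T)$ is the same under all small tilts. Choose $w\ne0$ to make it zero. The joint cumulant generating function of $u_0(T)$ and $w(T)$ is then additive, so they are independent. This contradicts (F1).

After relabelling and rescaling, we may therefore take $u_1=u_2=y$. Let $k(b,s,c)$ be the cumulant generating function of $\{u_0(T),y(T),u_3(T)\}$. By hypothesis $\partial_b\partial_sk$ depends on $b$ alone, so

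$$k(b,s,c)-k(b,0,c)=k(0,s,c)-k(0,0,c)+s\,m(b),$$

where $m$ is continuous and $m(0)=0$. Thus, after a tilt by $cu_3$, a further tilt by $bu_0$ translates the law of $y(T)$ by $m(b)$. If $m$ were identically zero, $u_0(T)$ and $y(T)$ would be independent. So the values of $m$ fill a nondegenerate interval $B$ containing zero.

Suppose that $y'(t_0)=0$. Apply (F2) under each tilt by $bu_0$. The untilted distribution function of $y(T)$ then has infinite symmetric derivative at every point of $y(t_0)-B$. This is impossible, since a monotone function has a finite derivative almost everywhere. Hence $y'$ has no zero. The interval $y(I)$ is invariant under a nonzero translation, so it is $\mathbb R$.

Regard $u_0$ and $u_3$ as functions of $y$, and let $\ell$ be the continuous log density of $y(T)$. With $m=m(b)$, the translation property reads

$$\ell(y-m)+cu_3(y-m)=\ell(y)+cu_3(y)+bu_0(y)+C(b,c).$$

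Comparing $c=0$ with $c\neq0$ shows that $u_3(y-m)-u_3(y)$ is constant in $y$ for every $m\in B$. So $u_3$ is affine in $y$, and hence a multiple of $y$.

For $c=0$, the identity shows that $\ell(\cdot-m)-\ell$ lies in the span of $1$ and $u_0$ for $m\in B$. Take first and second difference quotients and let $m\to0$ in the sense of distributions. This places $\ell'$ and $\ell''$ in the same two-dimensional space. Since $e^\ell$ is integrable on $\mathbb R$, the function $\ell'$ is not constant. Therefore $u_0$ is affine in $\ell'$, and $\ell''=\rho\ell'+\rho_0$ for some constants $\rho$ and $\rho_0$.

If $\rho=0$, then $y(T)$ is normal and $u_0$ is a multiple of $y$. Otherwise $\ell(y)=c_0+c_1y+c_2e^{\rho y}$. This is asymptotically linear in one direction, so the moment generating function is somewhere infinite. $\square$

**Proposition 1.** *If $N\ge4$ and $\partial_i\partial_j\partial_kK=0$ for all distinct $i,j,k$, then all the $u_j$ are multiples of one function $y$, and $y(T)$ is normal.*

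*Proof.* Any three of the functions are proportional, by Lemma 3 with a fourth in the role of $u_0$. The cumulant generating function of $y(T)$ then has zero third derivative. $\square$

# APPENDIX 2

### Cumulants of higher order

We use two published results. By Marcinkiewicz (1939), a characteristic function of the form $e^Q$, with $Q$ a polynomial, is normal or degenerate. By analytic continuation, the same conclusion holds if the cumulant generating function is a polynomial near zero. By Horn (1955) and Rado (1962), a finite family of vectors can be partitioned into $k$ linearly independent sets if every subfamily has at most $k$ times as many members as its rank.

**Proposition 2.** *Let $r\ge2$ and $N\ge r2^{r+2}$. Suppose that every derivative of $K$ in $r+1$ distinct coordinates vanishes. Then at least $2r$ of the $u_j$ are multiples of one function $y$, and $y(T)$ is normal.*

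*Proof.* Put $p=r+1$, $q=2^r$ and $\bar v=(v_{p+1},\dots,v_N)$. We first show that $u_{p+1},\dots,u_N$ span a space of dimension less than $2q$. The argument is a form of the trisecant lemma for curves.

Suppose otherwise. The vectors $\bar v(t)$ then span a space of dimension at least $2q$. We claim that points $t_\epsilon$, for even $\epsilon$, can be chosen one at a time so that

$$\text{the } 2q \text{ vectors } \bar v(t_\epsilon),\ \bar v'(t_\epsilon)\text{ are independent, and } v_j(t_\epsilon)\neq0\text{ for all } j\le p. \tag{A1}$$

At each stage, pass to the quotient by the span of the vectors already chosen. This quotient has dimension at least two. If no further choice were possible, the image of $\bar v$ would have constant direction on some interval. A nonzero linear form on the quotient would annihilate it there, and hence on all of $I$, which is impossible. So (A1) holds on a nonempty open set $U\subset I^q$.

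Let $Z$ be the set of $(t,\tau)\in U\times I$ such that $\bar v(\tau)=\sum_\epsilon\lambda_\epsilon\bar v(t_\epsilon)$ with at least two nonzero coefficients. Fix a point $(t^*,\tau^*)$ of $Z$ at which $\lambda_{\epsilon_1}\lambda_{\epsilon_2}\ne0$. For $t$ near $t^*$, complete the vectors $\bar v(t_\epsilon)$ to a basis by fixed vectors that include $\bar v'(t^*_{\epsilon_1})$ and $\bar v'(t^*_{\epsilon_2})$.

The coordinates of $\bar v(\tau)$ along these last two vectors are continuously differentiable functions of $(t,\tau)$, and they vanish on $Z$. Their Jacobian with respect to $(t_{\epsilon_1},t_{\epsilon_2})$ at $(t^*,\tau^*)$ is $-\operatorname{diag}(\lambda_{\epsilon_1},\lambda_{\epsilon_2})$, which is invertible. So $Z$ is covered by countably many manifolds of dimension $q-1$, and its projection on $U$ is null.

Take $t\in U$ outside this projection and outside the exceptional set of Lemma 1. For an odd $\epsilon'$, that lemma gives

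$$0\ne P_{\epsilon'}v(\tau)=\sum_{\epsilon\text{ even}}\lambda_\epsilon P_\epsilon v(t_\epsilon).$$

The last $N-p$ coordinates show that exactly one $\lambda_\epsilon$ is nonzero. Choose $j$ with $\epsilon_j\ne\epsilon_j'$. Position $(j,\epsilon_j)$ then gives $v_j(t_\epsilon)=0$, contrary to (A1). This proves the bound on the dimension.

We have $N-p\ge2r(2q-1)$. Hence there is a nonzero subspace $V$ containing at least $2r\dim V$ of the $u_j$. Take one of least dimension, and select exactly $2r\dim V$ of the functions in it. By minimality they satisfy the condition of Horn and Rado with $k=2r$, so they split into $2r$ bases of $V$.

Let $w\in V$. In its cumulant of order $r+1$, under any small tilt by a multiple of $w$, expand each argument in a different one of these bases. The result is a combination of derivatives of $K$ in distinct coordinates, so it is zero. The cumulant generating function of $w(T)$ is therefore a polynomial, and $w(T)$ is normal. This holds for every $w\in V$, so (F1) gives $\dim V=1$. $\square$

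# APPENDIX 3

### Proofs of Theorems 1–6

Fix $j$, and let $T$ have density proportional to $e^{\eta_j}$. Take sets $S_1,\dots,S_N\in\mathcal S$ that contain $j$ and are otherwise disjoint. Take a nonzero section $u_i$ in $x_j$ of each $\eta_{S_i}$, and set all other strengths to zero.

At the point defining these sections, the log margin after deletion of $X_j$ equals $K(a_{S_1},\dots,a_{S_N})$, apart from additive terms. Moving one of the fixed arguments of $\eta_{S_i}$ to its reference value has the effect of replacing $a_{S_i}$ by zero. Under $r$-stability, a vanishing mixed difference therefore expresses $K$ as a sum of functions, each of which omits one of any $r+1$ given arguments. Hence

$$\partial_{i_1}\cdots\partial_{i_{r+1}}K=0\qquad\text{for distinct } i_1,\dots,i_{r+1}. \tag{A2}$$

*Proof of Theorem 1.* By (A2) and Proposition 1, nonzero sections of four different interactions are multiples of one function $y$, with $y(T)$ normal. Changing one section at a time shows that every section in $x_j$ is a multiple of $y$. By (F2), the increasing standardisation $g_j$ of $y$ has the required properties.

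Conversely, under the stated form, integration over $x_j$ contributes a quadratic polynomial in $\sum_ka_{jk}h_k(x_k)$. This has order at most two. $\square$

*Proof of Theorem 2.* Call $j$ *settled* if (2) holds and all sections in $x_j$ are multiples of $G_j$. An interaction between two settled predictors has the form (3), so it suffices to settle every predictor. In (a), Theorem 1 does this.

In (b), a predictor $j_0$ with at least four neighbours is settled. We use induction on the distance from $j_0$. Let $j_0,\dots,j_m=k$ be a shortest path, with $j_0,\dots,j_{m-1}$ settled. The last interaction on the path is $G_{j_{m-1}}h(x_k)$, where $h$ is a multiple of a nonzero section. The path contains only one neighbour of $j_0$. Choose three others, $l_1,l_2,l_3$, with interactions $G_{j_0}h_i(x_{l_i})$ and strengths $a_i$. Fix small nonzero strengths along the path, and switch off all remaining interactions.

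Deletion of $j_0,\dots,j_{m-1}$ is a normal integral. Its precision matrix is tridiagonal with nonzero entries next to the diagonal, so the corner entry of its inverse is nonzero. The integral contributes a quadratic polynomial in $h(x_k)$ and $s=\sum_ia_ih_i(x_{l_i})$, with cross term $c\,s\,h(x_k)$ and $c\neq0$. Let $Q(h)$ be the part of this polynomial that does not involve $s$, and let $T$ now have density proportional to $\exp\{\eta_k+Q(h)\}$.

If $X_k$ is deleted as well, the log margin is $\log E\exp\{csh(T)\}$ plus terms of order at most two. Stability forces the third derivative in $s$ to vanish, so $h(T)$ is normal. Since $Q$ has degree at most two, (F2) gives (2) for $k$, with $G_k$ a multiple of $h$.

Let $l\ne j_{m-1}$ be another neighbour of $k$. It is not on the path, and we may suppose that it differs from $l_1$ and $l_2$. Put $a_3=0$, give $\eta_{kl}$ a small strength $b\ne0$, and let $u$ be one of its sections in $x_k$. The relevant part of the log margin becomes

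$$\log E\exp\{csh(T)+bu(T)\}.$$

Its mixed difference in $x_{l_1},x_{l_2},x_l$ vanishes. So its second derivative in $s$ is the same as when $u$ is replaced by zero. Tilting by $bu$ thus leaves $h(T)$ normal with unchanged variance. As $h$ is one-to-one, $u$ is affine in $h$, and $k$ is settled. $\square$

*Proof of Theorem 3.* Fix $j$. By (A2), Proposition 2 and (F2), there is a $g_j$ satisfying (2). There are also $2r$ otherwise disjoint interactions, each with a nonzero section that is a multiple of $G_j$.

Let $u$ be a nonzero section in $x_j$ of any $\eta_S$. The set $S\setminus\{j\}$ meets at most $r-1$ of those $2r$ sets, so we can apply (A2) to $S$ together with $r+1$ of them. Under each small tilt by $u$, the cumulant generating function of $g_j(T)$ is then a polynomial. By the theorem of Marcinkiewicz, $g_j(T)$ remains normal under these tilts. Hence $u$ is a polynomial in $g_j$ of degree at most two.

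This holds for every $j$. So $\eta_S$ is a polynomial in each of the variables $z_j=g_j(x_j)$ separately, with bounded degree, and therefore a polynomial jointly. By Definition 1, $\exp(-|z|^2/2+a\eta_S)$ is integrable for small $a$ of both signs. If $\eta_S$ had total degree at least three, the integral over some open cone would diverge for one sign of $a$. Its total degree is therefore at most two.

The side conditions make $\eta_S$ divisible by $\prod_{j\in S}G_j$. It follows that $|S|=2$ and that (3) holds. $\square$

*Proof of Theorem 4.* For (a), fix $j$, and choose values $x_k^*$ such that each $u_{kj}(x_k^*)$ is interior to the range of $u_{kj}$. Let $T$ have the conditional law of $X_j$ given these values. Up to terms of order two, the log margin is the cumulant generating function of the scores $u_{jk}(T)$, evaluated at $s_k=u_{kj}(x_k)-u_{kj}(x_k^*)$. These arguments fill a neighbourhood of zero.

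Subtracting constants from the scores, we can apply Proposition 1. The scores are affine in an increasing function $g_j$ with $g_j(T)$ normal. Hence $\log f-\sum_j\log g_j'$ is a quadratic polynomial in $g_1,\dots,g_d$, and $f$ is transnormal.

For (b) we use simultaneous diagonalisation, as in the uniqueness theory of latent structure models (Kruskal, 1977). Adjust the main effects so that $\eta$ vanishes when either argument equals a reference value $x^0$. This preserves symmetry and completeness. Let $\nu$ be the law of $T$, now the conditional law of $X_j$ when all other predictors equal $x^0$. Put

$$w_x=e^{\eta(T,x)}/Ee^{\eta(T,x)},\qquad W(x,y)=E(w_xw_y).$$

Then $w_{x^0}=1$ and $W$ is continuous. Vary four neighbours of $X_j$ and hold the rest at $x^0$. The hypothesis on the log margin gives

$$E(w_{x_1}w_{x_2}w_{x_3}w_{x_4})=\prod_{i<k}W(x_i,x_k).$$

Fix $y$, and set $Uw_x=W(x,y)w_x$. For $\phi$ in the span $\mathcal D$ of the $w_x$, the last identity yields

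$$E(\phi^2w_zw_y)=W(z,y)\,E\{(U\phi)^2w_z\}\qquad\text{for all } z. \tag{A3}$$

Taking $z=x^0$ shows that $U$ is a well-defined isometry from $\mathcal D\subset L^2(w_y\nu)$ onto $\mathcal D\subset L^2(\nu)$. By completeness, $\mathcal D$ is dense in both spaces. It remains dense when either measure is multiplied by $1+w_z$.

So $U$ extends to a unitary map, and (A3) equates two closed quadratic forms on a core. Therefore $U$ carries multiplication by $w_z$ to multiplication by $W(z,y)w_z$, for every $z$. Since $U1=1$, the spectral theorem shows that tilting by $\eta(\cdot,y)$ translates the law of $\{\eta(T,z),\eta(T,z')\}$ by $\{\log W(z,y),\log W(z',y)\}$.

As $y$ varies, these translations trace a path through zero. The group that they generate is arcwise connected, so it is a linear subspace of the plane (Yamabe, 1950). Its elements preserve the null sets of the law. It cannot be the whole plane, for the law would then be absolutely continuous, contrary to (F1).

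Some nontrivial combination $\xi$ of $\eta(T,z)$ and $\eta(T,z')$ thus has the same law under all these tilts. For bounded $F$, the function $F(\xi)-EF(\xi)$ is then orthogonal to every $w_y$ in $L^2(\nu)$. By completeness $\xi$ is constant, and so it is zero.

Any two sections of $\eta$ are therefore linearly dependent, and by symmetry $\eta(t,x)=cG(t)G(x)$ with $c\ne0$. The cumulant generating function of $G(T)$ now has zero third derivative on an interval, so $G(T)$ is normal. We conclude by (F2), as in (a). $\square$

*Proof of Theorem 5.* Mixed differences of the log odds are real analytic in $(a_+,a_-)$, so the hypothesis extends to all pairs. When $a_-=0$, the log margins of the negative class are additive. The positive specification is therefore $r$-stable under single deletions, and by symmetry so is the negative one.

Both are transnormal, by Theorem 2(a) or Theorem 3. They have the same nonzero interactions, so (3) shows that their functions $G_j$ are proportional for every $j$. The transformations of either class thus make both classes normal. $\square$

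*Proof of Theorem 6.* Sufficiency follows from the form of the margins of two normal laws with a common covariance matrix.

For necessity, analyticity again extends the hypothesis to all $(a,b)$. Fix $j$, and let $T$ have density proportional to $e^{\eta_j}$. Put $u_0=\lambda_j$, and take nonzero sections $u_1,u_2,u_3$ of three different interactions of $X_j$. Switch off all other terms. After deletion of $X_j$, the log odds equal

$$K(b_j,a_1,a_2,a_3)-K(0,a_1,a_2,a_3)$$

up to a constant. Additivity and the argument for (A2) give $\partial_0\partial_k\partial_lK=0$ for $1\le k<l\le3$.

By Lemma 3, all sections of the interactions in $x_j$ are multiples of one diffeomorphism $y_j$ onto $\mathbb R$. Since this holds for every $j$, we have $\eta_{jk}=c_{jk}y_jy_k$ with $c_{jk}\ne0$. The margins are finite everywhere and $y_k$ takes all real values, so $Ee^{zy_j(T)}<\infty$ for every real $z$. The first alternative of Lemma 3 must therefore hold: $y_j(T)$ is normal and $\lambda_j$ is a multiple of $y_j$. $\square$
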